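# A SHARP IMPOSSIBILITY THEOREM FOR MONOTONE SEMI-INFINITE VARIATIONAL INEQUALITY PROBLEMS WITHOUT SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a solvable monotone semi-infinite variational inequality problem (SIVIP) satisfying Slater's condition, the regularized outer approximation method of Kono and Fukushima generates a bounded sequence whose accumulation points are solutions. We ask whether any method can guarantee this without Slater's condition, if it may inspect individual constraints and maximize the constraint function exactly over the index set. The answer is yes in dimension $n\le2$. It is no for $n\ge3$, even for randomized methods, constant mappings and linear constraints that depend smoothly on an index in $[0,1]$. For linear constraints with unit normals, impossibility begins at $n=4$. More precisely, consider linear constraints on $[0,1]$ with coefficients in a Denjoy–Carleman class with strongly log-convex weights, and feasible sets of dimension $m$. The task is impossible exactly when the class is not quasianalytic and $2\le m\le n-1$, or $2\le m\le n-2$ in the case of unit normals.

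**Key words:** *semi-infinite variational inequality problem, Slater's condition, outer approximation method, oracle lower bound*

**Mathematics Subject Classification:** *65K15, 90C33, 90C34, 90C60*

## 1 Introduction

Given a closed convex set $S\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem $\mathrm{VI}(S,F)$ asks for a point $x\in S$ with $\langle F(x),y-x\rangle\ge0$ for every $y\in S$. We denote its solution set by $S^*$. In the semi-infinite problem (SIVIP), the feasible set has the form

$$S=\{x\in\mathbb R^n\mid h(x)\le0\},\qquad h(x)=\max_{t\in T}g(x,t),\tag{1.1}$$

where $T$ is a compact subset of a Euclidean space, and $g$ is continuous, and convex in $x$. A basic special case is

$$T=[0,1],\qquad g(x,t)=\langle a(t),x\rangle-b(t).\tag{1.2}$$

Outer approximation methods replace $S$ by simpler sets containing it, and their convergence theory needs some additional hypothesis. Fukushima [6] assumed strong monotonicity of $F$, and Fang *et al.* [5] assumed compactness of $S$. Burachik *et al.* [3] treated unbounded sets and paramonotone mappings by regularization. Kono and Fukushima [11, Theorem 4.3] gave an inexact version of that scheme for monotone, continuously differentiable $F$. Assuming $S^*\ne\emptyset$ and Slater's condition, that is, $h(w)<0$ for some $w$, they proved that

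$$\{x^k\}\text{ is bounded, and all its accumulation points belong to }S^*.\tag{1.3}$$

First-order methods for the SIVIP have recently been studied in [16].

Slater's condition serves in [11] to convert a small constraint violation into a small distance from $S$. Error bounds of this kind without Slater's condition were obtained by Gugat [8] and, for polynomial data, by Li *et al.* [12]. The latter authors also showed that smooth data need not admit any Hölder error bound. However, the absence of an error bound does not rule out a method that adapts its parameters to what it observes, or one built on a different principle.

We determine when such a method exists. An algorithm will be allowed to know $F$, to inspect any single constraint, to maximize $g(x,\cdot)$ exactly, and to compute without restriction. For solvable monotone problems, we prove the following.

- For $n\ge3$, no algorithm achieves (1.3), or even $\operatorname{dist}(x^k,S^*)\to0$, with probability bounded away from zero over all problems. This holds for constant $F$ and $C^\infty$ data (1.2), even if a relative interior point of $S$ is supplied in place of a Slater point. For $n\ge4$, it also holds with $\|a(t)\|\equiv1$.
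- In these dimensions, even for compact $S$, no algorithm can guarantee convergence of the whole sequence to a solution.
- Both thresholds are sharp. An adaptive outer approximation method converges on every problem with $n\le2$, and on every problem with $n\le3$ and linear constraints with unit normals.
- In every dimension, one can ensure that accumulation points exist and that all of them are solutions. What cannot be added is the boundedness in (1.3).

Theorem 4.5 gives the full classification by the dimension of $S$ and the smoothness of the data.

Several ingredients have precedents. The inequalities (3.2) below are modeled on the familiar examples of duality gaps in linear semi-infinite programming; see Karney [10]. That one cannot decide in the limit whether a symbol occurs infinitely often belongs to the theory begun by Gold [7], and probabilistic versions of such questions were studied by Pitt [14]. Vinokurov [17] related regularizability to Baire classes, and Bastounis *et al.* [1] proved impossibility results for optimization with inexact input. In our setting all answers are exact, and a single evaluation of $h$ tests infinitely many constraints. The dimension thresholds, which to our knowledge are new, describe when this test can be rendered useless. Our positive results use the classical principle that the perturbation of the feasible set should be small relative to the regularization parameter [13].

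Section 2 fixes the notion of an algorithm and the problem classes. Section 3 contains the lower bounds, and Section 4 gives algorithms for the remaining cases. Section 5 closes with some remarks.

## 2 Preliminaries

All problems in this paper satisfy the following assumption.

**Assumption 2.1.** The mapping $F$ is continuous and monotone on $\mathbb R^n$, and $S^*\neq\emptyset$.

The set $S^*$ is then closed and convex [4]. We write $x^*$ for its element of least norm.

**Definition 2.2.** An *algorithm* knows $n$, $T$ and $F$, and learns about $g$ through two kinds of queries.

**(Q1)** For a chosen $t\in T$, it receives the function $g(\cdot,t)$. For smooth data (1.2), it also receives all derivatives of $a$ and $b$ at $t$.

**(Q2)** For a chosen $x\in\mathbb R^n$, it receives $h(x)$ and the set of all maximizers of $g(x,\cdot)$.

At step $k=1,2,\dots$, it makes one query and then outputs a point $x^k$. Both are arbitrary functions of the answers received so far. A *randomized* algorithm may also use a random seed. We require only that, for each fixed problem, its queries and outputs be random variables.

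A method that makes finitely many queries between iterates fits this definition by repeating its latest iterate. It may solve exactly any subproblem involving finitely many inspected constraints. The method of [11] is therefore covered, with any rule for adapting its parameters to the answers. Note that (1.3) implies $\operatorname{dist}(x^k,S^*)\to0$.

To measure smoothness, let $1=M_0\le M_1\le\cdots$ be a sequence that is *strongly log-convex*, meaning that $M_i/i!$ is log-convex. The *Denjoy–Carleman class* $C_M$ consists of the functions $f$ on $[0,1]$ that extend smoothly to a neighborhood on which

$$|f^{(i)}|\le A^{i+1}M_i\qquad(i=0,1,\dots)$$

for some $A>0$. The class is *quasianalytic* if $\sum_iM_i/M_{i+1}=\infty$. For example, $M_i=i!$ gives the analytic functions, while the Gevrey classes $M_i=(i!)^s$ with $s>1$ are not quasianalytic.

We denote by $\mathcal L(n,m,M)$ the class of problems (1.2) in $\mathbb R^n$ such that $\dim S=m$, and $b$ and the components of $a$ belong to $C_M$. The subclass with $\|a(t)\|\equiv1$ is denoted by $\mathcal U(n,m,M)$.

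We use three known facts.

**Proposition 2.3.**

(i) ([2, Section 4]) *The class $C_M$ is an algebra. It contains $\varphi\circ f$ whenever $f\in C_M$ and $\varphi$ is real analytic on $\mathbb R$.*

(ii) ([9, Theorem 1.3.5]) *If $C_M$ is not quasianalytic, then every nonempty open interval contains the support of a nonzero, compactly supported smooth function $\psi\ge0$ with $|\psi^{(i)}|\le M_i$ for all $i\ge0$.*

(iii) ([15]) *If $C_M$ is quasianalytic, then the real field expanded by the functions in $C_M$ is polynomially bounded. That is, every function $\rho:(0,\infty)\to\mathbb R$ that is first-order definable in this structure satisfies $|\rho(r)|\le r^N$ for some $N$ and all large $r$.*

To obtain (ii) in this form, recall that for a nonincreasing summable positive sequence $\{\lambda_i\}$, the cited theorem provides a smooth probability density $u$ supported in $[0,\sum_i\lambda_i]$ with $|u^{(i)}|\le2^i/(\lambda_0\cdots\lambda_i)$. Take $\lambda_i=\min\{\lambda_0,2M_{i-1}/M_i\}$ for $i\ge1$. Then $|u^{(i)}|\le CM_i$ for some $C$, and $\sum_i\lambda_i\to0$ as $\lambda_0\to0$. A translate of $u/C$ has the required properties.

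## 3 Lower Bounds for the SIVIP without Slater's Condition

Throughout this section, $C_M$ is not quasianalytic. We take $F\equiv(0,1,0,\dots,0)^\top$, so that $S^*$ is the set of minimizers of $x_2$ over $S$.

The construction has two parts. The optimal value encodes the limit inferior of a sequence of integers. The feasible set lies in a subspace whose slope is disclosed one binary digit at a time, which prevents the algorithm from finding informative feasible points.

Let $2\le m\le n-1$. Fix an integer $K\ge2$, and give $X=\{1,\dots,K\}^{\mathbb N}$ the product topology. For $\nu\in X$ and $\zeta\in[0,1)$, put

$$\nu_*=\liminf_{l\to\infty}\nu_l,\qquad \zeta_l=2^{-l}\lfloor2^l\zeta\rfloor.$$

Consider the fixed inequalities

$$x_1\ge-1,\qquad \pm x_i\le0\quad(m+2\le i\le n),\tag{3.1}$$

together with, for $l=1,2,\dots$,

$$x_2\ge-2\nu_l-\frac{x_1+1}{l},\tag{3.2}$$

$$\zeta_lx_2-2^{1-l}K\ \le\ x_3\ \le\ (\zeta_l+2^{-l})x_2+2^{1-l}K.\tag{3.3}$$

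**Lemma 3.1.** *The set $S$ defined by (3.1)–(3.3) lies in the hyperplane $x_3=\zeta x_2$, has dimension $m$, and contains the origin in its relative interior. The minimum of $x_2$ over $S$ is attained and equals $-2\nu_*$.*

*Proof.* Letting $l\to\infty$ in (3.2) along indices with $\nu_l=\nu_*$ gives $x_2\ge-2\nu_*\ge-2K$. Letting $l\to\infty$ in (3.3) gives $x_3=\zeta x_2$. Conversely, $x_3=\zeta x_2$ and $x_2\ge-2K$ imply (3.3), since $0\le\zeta-\zeta_l<2^{-l}$.

Thus $S$ is the part of the $m$-dimensional subspace

$$V=\{x\mid x_3=\zeta x_2,\ x_i=0\text{ for }i\ge m+2\}$$

on which $x_1\ge-1$ and (3.2) hold. It contains every $x\in V$ with $x_1\ge-1$ and $x_2\ge-2$, which proves the first assertion.

Only finitely many $l$ satisfy $\nu_l<\nu_*$. Hence a point of $V$ with $x_2=-2\nu_*$ belongs to $S$ once $x_1$ is large enough. ☐

We next write this system in the form (1.2). List the inequalities as

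$$\ell_j(x)=\langle a_j,x\rangle-b_j\le0,\qquad j=0,1,\dots,$$

starting with (3.1) and continuing in increasing order of $l$. Scale them so that $\|a_j\|=1$. Then $|b_j|\le2K+1$.

By Proposition 2.3 (ii), we can choose nonzero functions $\psi_j\ge0$ in $C_M$, supported in the disjoint intervals $I_j=(2^{-j-1},2^{-j})$, such that

$$\max\psi_0=\pi,\qquad |\psi_j^{(i)}|\le2^{-j}M_i\quad(j\ge1,\ i\ge0).$$

They do not depend on $\nu$ or $\zeta$. For every bounded sequence $\{c_j\}$, the function $\sum_jc_j\psi_j$ belongs to $C_M$ and vanishes at $t=0$ with all its derivatives.

Let $P(\nu,\zeta)$ be the problem with

$$g(x,t)=\sum_j\psi_j(t)\ell_j(x).\tag{3.4}$$

Its feasible set is $S$, so it belongs to $\mathcal L(n,m,M)$.

One more variable $v\in\mathbb R$ makes the normals unit vectors. Put $\Psi=\sum_j\psi_j$, and let $\hat P(\nu,\zeta)$ be the problem with

$$g((x,v),t)=v\cos\Psi(t)+\frac{\sin\Psi(t)}{\Psi(t)}\sum_j\psi_j(t)\ell_j(x),\tag{3.5}$$

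where $(\sin s)/s$ is extended analytically to $s=0$. This function equals $v\cos\psi_j(t)+\ell_j(x)\sin\psi_j(t)$ on $I_j$, and equals $v$ outside these intervals. Hence its normals have length one. Its coefficients belong to $C_M$ by Proposition 2.3 (i). Since $\Psi$ takes the values $0$ and $\pi$, feasibility forces $v=0$, and the feasible set is $S\times\{0\}$. Thus $\hat P(\nu,\zeta)\in\mathcal U(n+1,m,M)$.

The arguments below apply to either family, with the convention that $v=0$ for (3.4). We call $(\nu',\zeta')$ *$L$-close* to $(\nu,\zeta)$ if $\nu'_l=\nu_l$ and $\zeta'_l=\zeta_l$ for all $l\le L$. We call a query *$\zeta$-critical* if it is of type (Q2), at a point with $x_2\ne0$ and $x_3=\zeta x_2$.

**Lemma 3.2.** *Fix $(\nu,\zeta)$ and a query that is not $\zeta$-critical. There is an $L$ such that this query has the same answer for all parameters that are $L$-close to $(\nu,\zeta)$.*

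*Proof.* The answer to (Q1) at $t>0$ involves at most one $\ell_j$. The answer at $t=0$ does not depend on the parameters. Consider therefore (Q2) at $x$, or at $(x,v)$, and let $\bar h$ be the maximum value for $(\nu,\zeta)$.

Suppose first that $\ell_j(x)>0$ for some $j$. The function $\psi_j$ takes all sufficiently small positive values, and $v\cos s+\ell_j(x)\sin s>v$ for small $s>0$. Hence $\bar h>v$ for both families. On the other hand, for all parameters and all $j\ge1$,

$$g\le v+(|v|+\|x\|+2K+1)2^{-j}\quad\text{on }I_j.$$

Choose $J$ so that the right-hand side is less than $\bar h$ for $j>J$. All problems of the family that share $\ell_0,\dots,\ell_J$ with the given one then have the same maximum and the same maximizers.

Suppose next that $\ell_j(x)\le0$ for all $j$. Then $x\in S$, and since the query is not critical, $x_2=x_3=0$. At this point (3.2) and (3.3) hold strictly for all parameters. If $\ell_j$ is one of these inequalities, it follows that $g<|v|$ wherever $\psi_j>0$. At all other indices, $g$ does not depend on the parameters, and it takes the value $|v|$ at $t=0$ or where $\psi_0=\pi$. So the answer is the same for all parameters. ☐

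The next proposition shows that one slope $\zeta$ can be hidden from a given algorithm for all $\nu$ at once.

**Proposition 3.3.** *For every randomized algorithm, there is a $\zeta\in[0,1)$ with the following property. For almost every seed and every $k$, the output $x^k$ on the problem with parameters $(\nu,\zeta)$ is a locally constant function of $\nu\in X$.*

*Proof.* Call $(\nu',\zeta')$ a *reference pair* if $\nu'$ is eventually constant and $\zeta'$ is a dyadic rational. There are countably many reference pairs. For every $(\nu,\zeta)$ and $L$, one of them is $L$-close to $(\nu,\zeta)$.

For each reference pair and each $k$, consider the following random variable. It equals $x_3/x_2$ if the $k$th query on that problem is (Q2) at a point with $x_2\neq0$, and it equals $-1$ otherwise. These countably many variables have only countably many atoms in total. Choose $\zeta\in[0,1)$ that is not one of these atoms. Then, for almost every seed, the algorithm makes no $\zeta$-critical query on any reference problem.

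Fix such a seed and any $\nu\in X$. We show by induction on $k$ that, for some $L$, the first $k$ queries and answers are the same for all parameters $L$-close to $(\nu,\zeta)$. This is trivial for $k=0$.

If it holds for $k-1$, then the $k$th query is the same for all those parameters. They include a reference pair, so the query is not $\zeta$-critical. By Lemma 3.2, its answer is also the same after $L$ is increased. This completes the induction. Since $x^k$ is determined by the seed and the first $k$ answers, the proposition follows. ☐

We can now prove the main lower bound.

**Theorem 3.4.** *Suppose that $C_M$ is not quasianalytic. Let $\mathcal C=\mathcal L(n,m,M)$ with $2\le m\le n-1$, or $\mathcal C=\mathcal U(n,m,M)$ with $2\le m\le n-2$. For every randomized algorithm and every $\eta>0$, there is a problem in $\mathcal C$, with $F$ constant and the origin in the relative interior of $S$, such that*

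$$\Pr\Big[\limsup_{k\to\infty}\operatorname{dist}(x^k,S^*)<1\Big]\le\eta.\tag{3.6}$$

*Proof.* Choose $K\ge2$ with $K\eta>1$. In the first case use the family $P$. In the second use $\hat P$, constructed with $n-1$ in place of $n$. Fix $\zeta$ as in Proposition 3.3, and suppose that (3.6) fails for every $\nu\in X$.

For $1\le i\le K$ and $N\ge1$, define

$$p_{i,N}(\nu)=\Pr\big[\,|x_2^k+2i|<1\text{ for all }k\ge N\,\big].$$

If $k$ is restricted to a finite range, the corresponding probability is continuous in $\nu$, by Proposition 3.3 and bounded convergence. Thus $p_{i,N}$ is an infimum of continuous functions, and

$$E_{i,N}=\{\nu\in X\mid p_{i,N}(\nu)\ge\eta\}$$

is closed. By Lemma 3.1 and the failure of (3.6), every $\nu$ with $\nu_*=i$ belongs to $E_{i,N}$ for some $N$.

For a finite word $w$, let $X(w,i)$ be the compact set of sequences that begin with $w$ and continue with letters from $\{i,\dots,K\}$. Let $w_0$ be the empty word, and suppose that $w_{i-1}$ has been chosen.

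The sequences in $X(w_{i-1},i)$ that contain $i$ infinitely often form a dense $G_\delta$ subset of this space. They satisfy $\nu_*=i$, so they are covered by the closed sets $E_{i,N}$, $N\ge1$. By Baire's theorem, one of these sets contains a nonempty relatively open subset of $X(w_{i-1},i)$. Hence there are $w_i$ and $N_i$ with

$$X(w_i,i)\subseteq X(w_{i-1},i)\cap E_{i,N_i}.$$

The nonempty sets $X(w_i,i)$ decrease with $i$. So some $\nu$ satisfies $p_{i,N_i}(\nu)\ge\eta$ for all $i=1,\dots,K$. These are probabilities of pairwise disjoint events, because the intervals $(-2i-1,-2i+1)$ are disjoint. This gives $K\eta\le1$, a contradiction. ☐

The problems above have unbounded solution sets. When $S$ is compact, (1.3) is easy to achieve, but the same construction rules out convergence of the whole sequence.

**Theorem 3.5.** *Let $\mathcal C$ be as in Theorem 3.4. No randomized algorithm converges almost surely to a solution on every problem in $\mathcal C$ with $F$ constant and $S$ compact.*

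*Proof.* Take $K=3$. Add to (3.1) the bounds $x_1\le1$, $|x_2|\le2$, and $|x_i|\le1$ for $4\le i\le m+1$. According as $\nu_l=1$, $2$ or $3$, replace (3.2) by

$$x_2\ge-1-4^{-l}(2+x_1),\qquad x_2\ge-1-4^{-l}(2-x_1),\qquad\text{or}\qquad x_2\ge-2.$$

The feasible set is compact, has dimension $m$, and lies in the hyperplane $x_3=\zeta x_2$. We still have $|b_j|\le2K+1$. The inequalities that depend on the parameters are still strict when $|x_1|\le1$ and $x_2=x_3=0$. Hence Lemma 3.2 and Proposition 3.3 hold with the same proofs.

Suppose that such an algorithm exists, and fix $\zeta$ as in Proposition 3.3. The functions $f_k(\nu)=\mathbb E[\arctan x_1^k]$ are continuous on $X$, and they converge pointwise to a function $f$.

If $\nu_l\in\{1,2\}$ and all later letters equal $3$, then the $l$th lower bound on $x_2$ exceeds all the others on $|x_1|\le1$. In that case every solution has $x_1=1$ if $\nu_l=1$, and $x_1=-1$ if $\nu_l=2$. Thus $f$ takes each of the values $\pm\pi/4$ on a dense subset of $X$. This is impossible, since by Baire's theorem a pointwise limit of continuous functions on $X$ has a point of continuity. ☐

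## 4 Algorithms for the Remaining Cases

We return to the general problem (1.1) under Assumption 2.1. Fix a dense sequence $\{p^k\}$ in $\mathbb R^n$. Let $t_k$ be any maximizer of $g(p^k,\cdot)$, and define

$$S^k=\{x\mid g(x,t_j)\le0\text{ for }j=1,\dots,k\}.\tag{4.1}$$

These sets decrease to $S$. Indeed, let $x\notin S$ and take a subsequence $p^k\to x$. Then $g(p^k,t_k)=h(p^k)\to h(x)>0$. By uniform continuity of $g$ on compact sets, $g(x,t_k)>0$ for some $k$.

For $\varepsilon>0$ and a closed convex set $S'\supseteq S$, let $x(S',\varepsilon)$ be the unique solution of $\mathrm{VI}(S',F+\varepsilon I)$. Define the affine function

$$\phi(x)=\langle F(x^*),x^*-x\rangle,$$

which is nonpositive on $S$. Testing the variational inequality at $x^*$ and using monotonicity, we obtain

$$\varepsilon\langle x,x-x^*\rangle\le\langle F(x),x^*-x\rangle\le\phi(x)\qquad\text{for }x=x(S',\varepsilon).\tag{4.2}$$

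The following consequences are standard in regularization theory; compare [3, 11, 13].

**Lemma 4.1.** *Let $j_k\to\infty$, $\varepsilon_k\to0$ and $x^k=x(S^{j_k},\varepsilon_k)$.*

(i) *Every accumulation point of $\{x^k\}$ belongs to $S^*$.*

(ii) *If $\phi(x^k)\le o(\varepsilon_k)(1+\|x^k\|^2)$, then $x^k\to x^*$.*

(iii) *For fixed $\varepsilon>0$, we have $x(S^j,\varepsilon)\to x(S,\varepsilon)$ as $j\to\infty$, and $\|x(S,\varepsilon)\|\le\|x^*\|$.*

*Proof.* (i) An accumulation point lies in every $S^j$, and hence in $S$. Pass to the limit in $\langle F(x^k)+\varepsilon_kx^k,y-x^k\rangle\ge0$ for each $y\in S$.

(ii) By (4.2), $\|x^k\|^2-\|x^k\|\|x^*\|\le o(1)(1+\|x^k\|^2)$. Hence $\limsup\|x^k\|\le\|x^*\|$. By (i), the only accumulation point is $x^*$.

(iii) By (4.2), the points $x(S^j,\varepsilon)$ are bounded. As in (i), their accumulation points solve $\mathrm{VI}(S,F+\varepsilon I)$, which gives convergence. The norm bound follows from (4.2) and $\phi\le0$ on $S$. ☐

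Our first algorithm chooses the regularization parameter from the observed shape of $S^k$. For nonempty sets $A,D\subseteq\mathbb R^n$, put

$$e(A,D)=\sup_{x\in A}\frac{\operatorname{dist}(x,D)}{1+\|x\|^2}.$$

**Algorithm 1.**

**Step 0.** Set $k:=1$.

**Step 1.** Obtain $t_k$ and $g(\cdot,t_k)$, and form $S^k$ by (4.1).

**Step 2.** Evaluate $h$ at $p^1,\dots,p^k$. For each $j\le k$ such that $g(\cdot,t_j)$ is affine and nonconstant, also evaluate $h$ at the projections of these points onto the hyperplane $g(\cdot,t_j)=0$. Let $C^k$ be the convex hull of all feasible points found.

**Step 3.** Let $\mathcal D^k$ consist of all lines in $\mathbb R^n$, together with $C^k$ if it is nonempty. Set

$$\varepsilon_k:=\Big(\frac1k+\inf_{D\in\mathcal D^k}e(S^k,D)\Big)^{1/2}.$$

**Step 4.** Output $x^k:=x(S^k,\varepsilon_k)$. Increase $k$ by one and go to Step 1.

The algorithm does not need to know $\dim S$. We first identify two situations in which Step 2 recovers $S$ from inside.

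**Lemma 4.2.** *The set $\bigcup_kC^k$ is dense in $S$ in each of the following cases:*

(a) *$\dim S=n$;*

(b) *$\dim S=n-1$, and $g(x,t)=\langle a(t),x\rangle-b(t)$ with $\|a(t)\|=1$ for all $t\in T$.*

*Proof.* In case (a), the points $p^k$ that lie in $S$ are dense in $S$.

In case (b), let $\bar x$ be a relative interior point of $S$. Since $S$ has no interior, $h(\bar x)=0$, so $g(\bar x,\bar t)=0$ for some $\bar t$. The affine function $g(\cdot,\bar t)$ attains its maximum over $S$ at $\bar x$, and therefore vanishes on $S$. Its zero set is thus the affine hull $H$ of $S$.

The points $x=y+s\,a(\bar t)$, with $y$ in the relative interior of $S$ and $s>0$, form a nonempty open set. At such a point,

$$g(x,t)=g(y,t)+s\langle a(t),a(\bar t)\rangle\le s=g(x,\bar t).$$

Equality requires $a(t)=a(\bar t)$ and $g(y,t)=0$. Hence every maximizer defines the hyperplane $H$. Some $p^j$ lies in this open set, so Step 2 tests the projections of all the points $p^i$ onto $H$. Those that are feasible are dense in $S$. ☐

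**Theorem 4.3.** *If $\dim S\le1$, or if (a) or (b) of Lemma 4.2 holds, then the sequence generated by Algorithm 1 converges to $x^*$. In particular, this is so for every problem with $n\le2$, and for every problem with $n\le3$ and linear constraints with unit normals.*

*Proof.* We first show that $\varepsilon_k\to0$. Since $S^k$ decreases to $S$, compactness gives

$$\sup_{x\in S^k\cap B}\operatorname{dist}(x,S)\to0$$

for every closed ball $B$ containing $x^*$. Moreover, $\operatorname{dist}(x,S)/(1+\|x\|^2)\to0$ as $\|x\|\to\infty$. Hence $e(S^k,S)\to0$. If $\dim S\le1$, a line containing $S$ now shows that $\varepsilon_k\to0$.

In cases (a) and (b), $\operatorname{dist}(\cdot,C^k)$ decreases to $\operatorname{dist}(\cdot,S)$, uniformly on balls by Dini's theorem. For large $k$ it is at most $\|x\|$ plus a fixed constant. The same argument gives $e(S^k,C^k)\to0$, and again $\varepsilon_k\to0$.

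Choose $D^k\in\mathcal D^k$ with $e(S^k,D^k)\le\varepsilon_k^2$. Whenever $D^k=C^k$, we have $D^k\subseteq S$, and therefore

$$\phi(x^k)\le\|F(x^*)\|\operatorname{dist}(x^k,D^k)\le\|F(x^*)\|\,\varepsilon_k^2(1+\|x^k\|^2).\tag{4.3}$$

*Case 1: $\dim S\ge2$.* Three fixed noncollinear points of $S$ cannot all lie within $O(\varepsilon_k^2)$ of a line for arbitrarily large $k$. So $D^k=C^k$ eventually, and Lemma 4.1 (ii) applies by (4.3).

*Case 2: $\dim S=1$ and $\phi=0$ on $S$.* In view of (4.3), it suffices to estimate $\phi(x^k)$ when $D^k$ is a line. Fix distinct points $y,z\in S$, and let $y'$, $z'$ and $x'$ be the projections of $y$, $z$ and $x^k$ onto $D^k$.

Both $\|y-y'\|$ and $\|z-z'\|$ are $O(\varepsilon_k^2)$. Hence $\phi(y')$, $\phi(z')$ and the slope of $\phi$ along $D^k$ are $O(\varepsilon_k^2)$. Since $\|x'-y'\|\le\|x^k-y\|$, we obtain

$$\phi(x^k)\le\phi(x')+\|F(x^*)\|\,\|x^k-x'\|\le O(\varepsilon_k^2)(1+\|x^k\|^2).$$

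Lemma 4.1 (ii) applies again.

*Case 3: $\dim S=0$, or $\dim S=1$ and $\phi$ does not vanish identically on $S$.* Here $\phi<0$ on $S\setminus\{x^*\}$. Suppose that $\|x^k-x^*\|\ge r>0$ along a subsequence. Let $y^k\in S^k$ be the point of the segment $[x^*,x^k]$ at distance $r$ from $x^*$.

By (4.2), $\phi(x^k)\ge-\varepsilon_k\|x^*\|^2/4$. The same bound holds for $\phi(y^k)$, since $\phi$ is affine and $\phi(x^*)=0$. An accumulation point of $\{y^k\}$ then lies in $S\setminus\{x^*\}$ and satisfies $\phi\ge0$, a contradiction. ☐

For quasianalytic data, a fixed schedule of tolerances suffices in every dimension.

**Proposition 4.4.** *Suppose that the data (1.2) belong to a quasianalytic class $C_M$. Let $x^k=x(S^j,1/k)$, where $j\ge k$ is the first index for which this point satisfies $h\le e^{-k}$. Then $x^k\to x^*$.*

*Proof.* The index $j$ exists by Lemma 4.1 (iii). Define

$$\rho(r)=\sup\{1/h(x)\mid\|x-x^*\|\le1,\ \operatorname{dist}(x,S)\ge1/r\},$$

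with $\sup\emptyset=0$. This function is finite by compactness, and it is definable from $a$ and $b$. By Proposition 2.3 (iii), $\rho(k^2)<e^k$ for large $k$.

Put $R_k=1+\|x^k-x^*\|$ and $y^k=x^*+(x^k-x^*)/R_k$. By convexity, $h(y^k)\le e^{-k}$. Hence $\operatorname{dist}(y^k,S)<k^{-2}$ for large $k$, and

$$\phi(x^k)=R_k\,\phi(y^k)\le R_k\|F(x^*)\|k^{-2}.$$

Lemma 4.1 (ii) gives the conclusion. ☐

Combining Theorems 3.4 and 4.3 with Proposition 4.4, we obtain the classification.

**Theorem 4.5.** *Let $0\le m\le n$. Let $\mathcal C=\mathcal L(n,m,M)$ and $c=1$, or $\mathcal C=\mathcal U(n,m,M)$ and $c=2$. The following statements are equivalent.*

(i) *Some deterministic algorithm converges to the least-norm solution on every problem in $\mathcal C$.*

(ii) *For some $\eta>0$, some randomized algorithm achieves (1.3) with probability at least $\eta$ on every problem in $\mathcal C$.*

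(iii) *$m\le1$, or $m>n-c$, or $C_M$ is quasianalytic.*

*Proof.* Statement (i) implies (ii). Theorem 3.4 shows that (ii) implies (iii). Theorem 4.3 and Proposition 4.4 show that (iii) implies (i). ☐

Finally, a weaker form of (1.3) can always be achieved.

**Proposition 4.6.** *There is a deterministic algorithm such that, on every problem satisfying Assumption 2.1, the point $x^*$ is an accumulation point of its output, and every accumulation point belongs to $S^*$.*

*Proof.* Consider the pairs $(j,R)$ with $j\ge1$ and $R\in\{1/j,2/j,\dots,j\}$. At stage $k$, examine all unmarked pairs with $j\le k$. If $\|x(S^k,1/j)\|<R$, output this point and mark the pair.

By Lemma 4.1 (iii), every pair with $R>\|x^*\|$ is eventually marked, so there are infinitely many outputs. Each $j$ contributes finitely many of them. Thus $j$ and $k$ tend to infinity along the output sequence, and its accumulation points belong to $S^*$ by Lemma 4.1 (i).

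For every large $j$, there is a pair with $\|x^*\|<R\le\|x^*\|+1/j$. The corresponding outputs are bounded, and their accumulation points are solutions of norm at most $\|x^*\|$. They therefore converge to $x^*$. ☐

## 5 Conclusion

Within the model of Definition 2.2, the convergence guarantee of Kono and Fukushima can be freed from Slater's condition exactly when $n\le2$, or $n\le3$ for linear constraints with unit normals. In higher dimensions it is not restored by adaptive parameters, randomization, a known relative interior point, or any non-quasianalytic smoothness class $C_M$.

Two limitations should be noted.

(i) The lower bounds concern access to $g$ through (Q1) and (Q2). They do not apply to a method that is given, for example, the affine hull of $S$ or the projection onto $S$.

(ii) The algorithms of Section 4 serve to show that the lower bounds are sharp. They use exact subproblem solutions, and Algorithm 1 also uses an exact feasibility test. We make no claim about their efficiency.
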